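# Online Clustering with Skeleton Sets of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass algorithm that recovers separated clusters of arbitrary shape from a stream with outliers, in the model of Choromanski, Kumar and Liu. Let $\Gamma$ be the least fraction of a cluster carried by one ball of its covering. Their guarantee needs order $\Gamma^{-2}\log(n/\epsilon)$ or more skeleton points per cluster, for $n$ stream points and failure probability $\epsilon$. Ours needs $O(K/\Gamma)$ vectors in total for up to $K$ clusters, whatever the stream length, the failure probability and the dimension. The expected number of points needed to recover a cluster is $O(1/\Gamma)$ times a logarithm, where the earlier bound was quadratic in $1/\Gamma$. We prove lower bounds for both resources that match in the main range of parameters. We also extend the guarantee to streams that consist mostly of outliers.

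## 1 Introduction

An algorithm that clusters a stream must forget nearly everything it reads. This is difficult when clusters have arbitrary shapes. A thin part of a cluster may be all that holds it together, while a few outliers may bridge two different clusters. The summary has to remember the former and ignore the latter.

Choromanski et al. (2015) summarize each cluster by a random sample called a skeleton set. Their model has $k$ cores at distance more than $\Delta$ from each other. Each core is covered by $s$ balls of radius $\Delta/4$ and relative mass at least $\Gamma$, and the outliers have relative mass $\gamma\ll\Gamma$. Their Theorem 3.1 rules out wrong merges during $n$ steps, with probability $1-4\epsilon$, when each skeleton has size
$$\Omega\Big(\max\Big(\frac{\gamma}{\Gamma^3}\log\frac{sk}{\epsilon},\ \frac1{\Gamma^2}\log\frac{nsk}{\epsilon}\Big)\Big).$$
Their Theorem 3.2 gives convergence after $O(\Gamma^{-2}\log(s/\epsilon))$ points of a cluster. Both concern the phase after the skeletons fill up. The number of clusters created, and hence the total memory, is left open.

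We propose Averaged Skeleton Clustering (ASC), whose skeleton points are averages of data points. An average can be made more reliable without taking more room. Given a bound $K\ge k$, ASC stores $O(K/\Gamma)$ vectors in all. With probability $1-\epsilon$ it never merges two cores, from the first point of an infinite stream onward. It recovers each core after an expected $O(\Gamma^{-1}\log(2Ks/(\Gamma\epsilon)))$ points of that core, however unequal the cluster sizes are. The memory is optimal up to the word length. The convergence time is optimal when $K$ and $s$ are at most polynomial in $1/(\Gamma\epsilon)$, even among algorithms with unlimited memory.

### 1.1 Related work

Robust forms of single linkage and DBSCAN have recovery guarantees in related models (Chaudhuri & Dasgupta, 2010; Arias-Castro, 2011; Jiang et al., 2020; Klutchnikoff et al., 2022). These methods hold their sample in memory, as does the dynamic DBSCAN of Shin et al. (2025). One could run them on a prefix of the stream. By Theorem 3.4(b), that prefix must have length $\Omega(\Gamma^{-1}\log(1/(\Gamma\epsilon)))$ even for one cluster, so storing it cannot give our memory bound.

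Mo et al. (2024) approximate DBSCAN in a stream. They use a net whose size bound is exponential in the doubling dimension and grows with the number of outliers. Streaming coresets can use a number of words independent of the stream length (Wang et al., 2026), but they preserve center-based costs and not connectivity.

Several of our tools have precedents. The subprocedure *Center* is a distributional version of the enclosing-ball iteration of Bădoiu & Clarkson (2003). Dropping weak candidates after a few tests is a familiar streaming device (Braverman et al., 2014; Assadi & Wang, 2020). The charging argument in Lemma A.2 follows the sampling idea of Clarkson (1995). Combining partitions by meets and joins is classical in consensus theory (Monjardet, 1990).

## 2 Clustering Framework

At every moment the algorithm maps each point of $\mathbb R^D$ to a cluster label or to "unassigned", and an arriving point is labeled by this map. The inputs are $\Delta$, $\Gamma$, $K$ and an integer confidence parameter $L$, which is fixed in Section 3. We rescale so that $\Delta=4$. Balls $B(y,r)$ are closed, and $N(y)=B(y,3/2)$.

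### 2.1 Averaged Skeleton Clustering (ASC) Algorithm

We call the skeleton points *centers*. The *territory* of a center $\mu$ is $B(\mu,11/3)$. The territory of a class of centers is the union of theirs. ASC keeps a list of *frozen* classes and labels a point by the earliest frozen class whose territory contains it. All other points are unassigned, and are called *live*.

The routine $Learn(q)$ runs $Cover(q)$ to find centers, and then $Link(q)$ to group them into classes.

> **Algorithm 1 (main procedure).** Repeat the following epoch.
>
> 1. For $\kappa=1,2,4,\dots$, run $Learn(\Gamma/(32\kappa))$ on the live points. Give each of the next $\kappa L$ live points to the first returned class, if any, whose territory contains it. Leave the loop if some class has received at least $L$ of them.
> 2. Select the classes that received at least $L/8$ points. Let $k'$ be their number.
> 3. Run $Learn(\Gamma/(256k'))$ on the live points that lie in the selected territories. Freeze the classes it returns and erase the rest of the epoch's data.
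>
> Stop learning, but keep labeling, when $\kappa$ exceeds $8K$ or the values $k'$ of the completed epochs add up to at least $K$.

Inside $Learn(q)$ we use
$$\theta_2=\frac q{36},\qquad \theta_1=\frac{\theta_2}{10^4},\qquad \theta_0=\frac{\theta_1}{10^4},\qquad T=\lceil C_1\ln L\rceil,\qquad M=\lceil C_2/q\rceil,$$
where $C_1,C_2$ are large absolute constants. A *short batch* consists of $\lceil T/\theta_0\rceil$ fresh points and a *long batch* of $\lceil L/\theta_0\rceil$. Batches are processed through counts and sums and are not stored.

#### 2.1.1 Subprocedure *Center*

Given a point $y$, *Center* looks for an average that is close to almost all the mass in $N(y)$. It reads 40 batches of a common size $n$, either short or long. Start with $Q_1=N(y)$, and treat batch $j=1,2,\dots$ as follows.

- If it has fewer than $n\theta_0/4$ points in $Q_j$, stop and return $\mu_{j-1}$, or nothing if $j=1$. The remaining batches are ignored.
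- Otherwise let $a_j$ be the mean of its points in $Q_j$, and set
$$\mu_j=\frac{a_1+\dots+a_j}{j},\qquad Q_{j+1}=N(y)\setminus B(\mu_j,8/5).$$

Lemma A.1 shows that it always stops. If it stops at batch $j$, its *supporting regions* are $Q_1,\dots,Q_{j-1}$, and it *claims* the set $F(y)=N(y)\setminus Q_j$. All these sets are described by $O(1)$ vectors. Parallel runs share their batches.

#### 2.1.2 Subprocedure *Sweep*

$Sweep(\theta,m,\rho)$ selects data points, called *anchors*, that have much unclaimed mass nearby. It maintains the unclaimed set $U$. Put $\ell=\lceil100/\theta\rceil$.

There are $\rho$ rounds of $2T$ steps each. A step reads a *cohort* of $\ell$ points and then a *test block* of $\ell$ points. The first $m\le T$ steps of a round are its *slots*. At a slot, the cohort joins a pool of candidates, unless the pool already holds more than $M$. In that case the slot is *skipped*. Cohorts at other steps are ignored.

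A candidate $y$ scores a hit on a test block if the block has a point in $U\cap N(y)$. It is dropped at the first age $j\le T$ at which its first $j$ test blocks have given fewer than $j/2$ hits. If it survives $T$ blocks, it leaves the pool and becomes an anchor. At the end of the round, we run *Center* with short batches on the new anchors and remove their claims from $U$.

#### 2.1.3 Subprocedure *Cover*

Short batches are too unreliable to produce centers, so they only guide the search. Every output center is computed from long batches.

> **Algorithm 2 (*Cover*).** Repeat the following trial from scratch until it does not abort.
>
> 1. Set $U=\mathbb R^D$. Run $Sweep(\theta_1,1,T)$ and then $Sweep(\theta_2,T,\lceil L/T\rceil)$. Abort as soon as there are more than $M$ anchors, or if at least half of the slots of the second sweep are skipped.
> 2. Read a long batch, of size $n$. Consider each anchor that has supporting regions. If each of them receives at least $n\theta_0/16$ points, output the average of the batch means of these regions.
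> 3. Run *Center* with long batches on all anchors and output the results.
> 4. Let $X$ be the set of points outside $U$ that are farther than $5/3$ from every center output so far. Read a long batch and keep its points in $X$, aborting if there are more than $M$. Run *Center* with long batches on these points and output the results.

#### 2.1.4 Subprocedure *Link*

*Link* reads $2L$ blocks of $\lceil5/q\rceil$ points, storing one block at a time. It joins each block point to the centers whose territories contain it, and to the block points within distance $4$. The components of this graph induce a partition $\Sigma$ of the centers.

We keep partitions $\Pi_0,\Pi_1,\dots$ of the centers. The partition $\Pi_0$ always has one class, and the others start as singletons. After each block we update, simultaneously for all $j\ge1$,
$$\Pi_j\leftarrow\Pi_j\vee(\Pi_{j-1}\wedge\Sigma).\tag{1}$$
Here $\wedge$ is the coarsest common refinement and $\vee$ is the finest common coarsening. The output is $\Pi_L$.

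Each $\Pi_{j+1}$ refines $\Pi_j$, since by induction the new $\Pi_{j+1}$ refines the old $\Pi_j$. Weight each pair of centers by the largest $j$ for which they share a class of $\Pi_j$. A maximum spanning tree then encodes all the partitions, because the weight of a pair is the least weight on its tree path. To perform (1), add one to the weights of the pairs that share a class of $\Sigma$ and run Prim's algorithm, computing weights as needed. So *Link* needs only $O(M)$ counters.

## 3 Theoretical analysis

The stream consists of independent draws from a distribution $P$ on $\mathbb R^D$. There are $k\le K$ compact connected *cores* $R_1,\dots,R_k$, at pairwise distance greater than $\Delta$, with masses $w_i=P(R_i)>0$. Each core is the union of at most $s$ *cells*. A cell is the intersection of the core with a ball of radius $\Delta/4$. Points in no core are *outliers*. They have total mass $\eta$ and may lie anywhere.

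Fix $c_0=10^{-13}$ and $c=c_0/256$. We have not tried to optimize constants.

**Definition 3.1.** An instance is *admissible* if $P(A)\ge\Gamma w_i$ for every $i$ and every cell $A$ of $R_i$, and $\eta\le c\,\Gamma\min_iw_i$.

This covers the model of Choromanski et al., with $\gamma\ll\Gamma$ read as $\gamma\le c\Gamma/2$. Indeed, in their notation,
$$P(A)\ge\Gamma_i(p^f+\pi_ip_i)\ge\Gamma w_i,\qquad \eta\le p^f\le\frac{\gamma}{1-\gamma}w_i.$$
Some connectivity assumption is needed for recovery, and their convergence proof uses one implicitly.

An algorithm is *$\epsilon$-safe* if on every admissible instance, with probability at least $1-\epsilon$, it never gives the same label to points of two different cores. A core is *recovered at time $t$* if, from then on, all its points have one label that no point of another core has. Let $t_i$ be the first such time for $R_i$. Since $R_i$ supplies a fraction $w_i$ of the stream, $w_it_i$ measures this time in points of $R_i$. Set
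$$L=\Big\lceil C\ln\frac{2Ks}{\Gamma\epsilon}\Big\rceil$$
for a sufficiently large absolute constant $C$. All implied constants below are absolute.

**Theorem 3.1.** *ASC never stores more than $O(K/\Gamma)$ vectors and $O(K/\Gamma)$ counters of $O(\log(KL/\Gamma))$ bits. On every admissible instance there is an event $\mathcal G$ of probability at least $1-\epsilon$ on which, throughout the infinite stream, no label is given to points of two different cores and no core receives two labels.*

In particular, on $\mathcal G$ a core point is either unassigned or labeled correctly. The next theorem bounds how long it can stay unassigned.

**Theorem 3.2.** *Under the same assumptions, for every $i$ and every $j\ge1$,*
$$\mathbb E[w_it_i\mathbf 1_{\mathcal G}]=O(L/\Gamma),\qquad \Pr\big(\mathcal G\text{ and }w_it_i>C'jL/\Gamma\big)\le e^{-j},$$
*where $C'$ is an absolute constant. A variant with $O(KL/\Gamma)$ vectors and counters has the same correctness guarantee and satisfies $w_it_i=O(L/\Gamma)$ with probability at least $1-2\epsilon$.*

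Admissibility makes all the outliers together lighter than any one cell. With more counters, a local condition is enough, and the total outlier mass may be arbitrarily close to one.

**Theorem 3.3.** *Suppose every cell has mass at least $q$, and every ball of radius $\Delta$ has outlier mass at most $c_0q$. Define $L$ with $q$ in place of $\Gamma$. There is a one-pass algorithm that stops learning after an expected $O(L/q)$ points and recovers all cores with probability at least $1-\epsilon$. It stores $O(1/q)$ vectors and counters, plus one counter for each pair of centers within distance $3\Delta$.*

The last theorem shows the limits of any algorithm.

**Theorem 3.4.** *Let $\Gamma$ be smaller than a suitable absolute constant, let $s\ge1/\Gamma$, and let $\epsilon\le1/4$.*

*(a) Let $k\ge2$ and $D\ge3$. Suppose an algorithm has $B$ bits of memory and, at some fixed time, has recovered all cores with probability at least $1/2$ on every admissible instance with $k$ equally likely cores and no outliers. Then $B+1=\Omega(kD/\Gamma)$.*

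*(b) Let $K\ge2$. There is a one-core instance on which every $\epsilon$-safe algorithm needs $\Omega(\Gamma^{-1}\log(1/(\Gamma\epsilon)))$ points to recover the core with probability $1/2$.*

*(c) Let $K\ge2$. If the cell radius is any number larger than $\Delta/4$, or if $c$ is replaced by $40$, no $\epsilon$-safe algorithm recovers every one-core instance with probability $1/2$.*

The proofs are in the Appendix. Here we prove the two lemmas that prevent wrong merges.

### 3.1 Territory Lemma

A center $\mu$ is *sound* if $B(\mu,5/3)$ meets a core, called its *home*, and the territory of $\mu$ meets no other core. Cells have diameter at most $2$. Hence every cell that meets $B(\mu,5/3)$ lies entirely in the territory of $\mu$.

**Lemma 3.1.** *If a distribution $\nu$ on $N(y)$ gives mass at most $1/60$ to outliers, then its mean $\mu$ is sound.*

*Proof.* The ball $N(y)$ has diameter $3$, so it meets only one core $R$, and $\nu(R)\ge59/60$. For $p\sim\nu$ we have $\mathbb E\|p-\mu\|^2\le\mathbb E\|p-y\|^2\le9/4$. Markov's inequality gives $\nu(B(\mu,5/3))\ge0.19$, so this ball meets $R$. For $x$ in another core,
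$$\|x-\mu\|^2=\mathbb E\|x-p\|^2-\mathbb E\|p-\mu\|^2\ge16\cdot\tfrac{59}{60}-\tfrac94>\big(\tfrac{11}3\big)^2.\qquad\square$$

### 3.2 Voting Lemma

A partition of sound centers is *pure* if centers in the same class have the same home.

**Lemma 3.2.** *Under update (1), if at most $d$ of the partitions $\Sigma$ seen so far are impure, then $\Pi_{d+1}$ is pure. If two centers share a class in at least $j$ of them, they share a class of $\Pi_j$.*

*Proof.* Use induction on the number of blocks, and suppose $\Pi_{d+1}$ is pure. If the next $\Sigma$ is pure, the new $\Pi_{d+1}$ is a join of pure partitions, so it is pure. In any case the new $\Pi_{d+2}$ refines the old $\Pi_{d+1}$, so it is pure. For the second claim, classes never split, and two centers that are together in both $\Pi_{j-1}$ and $\Sigma$ are together in the new $\Pi_j$. $\square$

## 4 Conclusions

Averaged skeletons make the number of stored vectors independent of the stream length and the confidence level, while keeping the optimal expected convergence time. Our guarantees are for a new algorithm and a fixed distribution. The constants are large, and we report no experiments.

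Two questions remain. With $O(K/\Gamma)$ vectors, our time bound at confidence $1-\epsilon$ exceeds the expected time by a factor $\log(1/\epsilon)$, and we do not know whether this is necessary. We also do not know whether the pair counters in Theorem 3.3 can be removed.

## Appendix

### A.1 Proof of Theorem 3.1

We first analyze $Learn(q)$ on an arbitrary input distribution, again written $P$. Some cores may have zero mass under it. We assume that $L$ is at least a large constant times $\ln(2/q)$, which holds in all our calls. A probability is *negligible* if it is $O((ks+1/q)^2)e^{-\Omega(L)}$.

Besides Chernoff bounds we use the inequality of McDiarmid (1989). If a function of $N$ independent variables changes by at most $b$ when one variable changes, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(Nb^2))$.

Call a run of *Center* *accurate* if:

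- $P(N(y)\setminus F(y))\le\theta_0/2$;
- each supporting region $Q_j$ has mass at least $\theta_0/8$, and $a_j$ is within $1/30$ of the mean of $P(\cdot\mid Q_j)$.

**Lemma A.1.** *Center stops within 40 batches. For fixed $y$ and batch size $n$, the run is accurate except with probability $O(e^{-\Omega(n\theta_0)})$.*

*Proof.* Let $\nu_i$ be the empirical distribution of batch $i$ in $Q_i$, and put $\sigma_j=\sum_{i\le j}\mathbb E_{\nu_i}\|p-\mu_j\|^2$. Replacing $\mu_j$ by $y$ can only increase this sum, so $\sigma_j\le9j/4$. For $j\ge2$,
$$\sigma_j-\sigma_{j-1}=\mathbb E_{\nu_j}\|p-a_j\|^2+(1-\tfrac1j)\|a_j-\mu_{j-1}\|^2\ge(1-\tfrac1j)\,\mathbb E_{\nu_j}\|p-\mu_{j-1}\|^2\ge(1-\tfrac1j)\tfrac{64}{25}.$$
If $\mu_{40}$ were defined, then $\sum_{j\le40}1/j<4.3$ would give $\sigma_{40}>91$. This contradicts $\sigma_{40}\le90$.

Given the earlier batches, $Q_j$ is fixed. By Chernoff bounds, the run stops at a region of mass above $\theta_0/2$, or continues at one of mass below $\theta_0/8$, with probability $e^{-\Omega(n\theta_0)}$. Given that $N\ge n\theta_0/4$ points fall in $Q_j$, they are independent draws from $P(\cdot\mid Q_j)$. The error of their mean has expectation at most $3/\sqrt N$ and bounded differences $3/N$. McDiarmid's inequality finishes the proof. $\square$

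Choose $C_1$ so that $4^{-T}\le L^{-2}$ and a short run is inaccurate with probability at most $L^{-2}$. Since $L$ is large, $T^2\le L$. A trial of *Cover* therefore reads $O(L/q)$ points.

**Lemma A.2.** *For every $P$, a trial of Cover aborts with probability at most $1/2$.*

*Proof.* For the analysis, let both sweeps run to the end. The real trial agrees with this process until it aborts.

Consider either sweep. Put $\lambda=\theta/10^4\ge\theta_0$, and let $S=m\rho\le2L$ be the number of slots. Let $U_t$ be the unclaimed set during round $t$. Then $f_t(y)=P(U_t\cap N(y))$ is nonincreasing in $t$.

If $f_t(y)<\lambda$, a block gives a hit with probability at most $\ell\lambda\le0.0101$. If $f_t(y)\ge\theta$, it fails to give one with probability at most $e^{-100}$. A union bound over subsets of $j$ blocks gives, conditionally on the past,
$$f_t(y)<\lambda\ \Longrightarrow\ \Pr(y\text{ survives }j\text{ blocks})\le4^{-j},\tag{2}$$
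$$f_t(y)\ge\theta\ \Longrightarrow\ \Pr(y\text{ is dropped at age }j)\le e^{-49j}.\tag{3}$$

*Charging anchors to claimed mass.* For every $y\in\mathbb R^D$, let $F_t(y)$ be the set that $y$ would claim on the short batches of round $t$. Let $n_t(y)$ be $\ell$ times the number of unskipped slots of round $t$ from which $y$ would survive. Thus $n_t(y)\le\ell m$.

Condition on the earlier rounds and on the test blocks and short batches of round $t$. This fixes $F_t$ and, for each slot, the set $Y$ of points that would survive from it. Skipping now depends only on earlier cohorts, and each cohort point is a fresh draw from $P$. So the expected number of new anchors is $\mathbb E\int n_t\,dP$.

Remove the claims of these anchors from $U_t$ in order of arrival. Let $V$ be the set remaining before a given admitted cohort point. Its conditional expected contribution to the removed mass is $\int_YP(F_t(y)\cap V)\,dP(y)$. We have $V\supseteq U_{t+1}$, and the total mass removed in all rounds is at most $1$. Hence
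$$\mathbb E\sum_t\int n_t(y)\,P(F_t(y)\cap U_{t+1})\,dP(y)\le1.$$
If $f_{t+1}(y)\ge\lambda$ and the short run at $y$ is accurate, then $P(F_t(y)\cap U_{t+1})\ge\lambda/2$. Therefore
$$\mathbb E\sum_t\int n_t\,\mathbf 1\{f_{t+1}\ge\lambda\}\,dP\le\frac2\lambda+\frac{\ell S}{L^2}=O(1/q).\tag{4}$$
By (2), the pairs $(t,y)$ with $f_t(y)<\lambda$ contribute at most $\ell S4^{-T}=O(1/q)$ to the expected number of anchors. The remaining case is $f_t(y)\ge\lambda>f_{t+1}(y)$. It occurs at most once for each $y$, and only if $f_1(y)\ge\lambda$. So
$$\mathbb E[\text{anchors of the sweep}]\le O(1/q)+\ell m\,\mathbb E\,P\{y:f_1(y)\ge\lambda\}.\tag{5}$$

*The first sweep.* Here $m=1$, so (5) is $O(1/q)$. The pool is empty at every slot, so none is skipped. Let $H$ be the set of $y$ with $P(U\cap N(y))\ge\theta_1$ when this sweep ends.

Fix $y$. By (3), the probability that $y\in H$ and $y$ would be dropped in at least half of the $T$ rounds is at most $2^Te^{-24T}\le1/T$. Outside this event, $y\in H$ implies $\sum_tn_t(y)\mathbf 1\{f_{t+1}(y)\ge\lambda\}\ge\ell T/2$. Integrating over $y$ and using (4) gives
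$$\mathbb E\,P(H)=O(1/T).$$

*The second sweep.* Now $\lambda=\theta_1$, $m=T$ and $\{f_1\ge\lambda\}=H$. So (5) is again $O(1/q)$.

By (2), a candidate outside $H$ stays in the pool for $O(1)$ steps in expectation. One in $H$ stays for at most $T$. The pool sizes at the slots therefore have expected sum at most $\ell S\,(O(1)+T\,\mathbb EP(H))=O(S/q)$. If at least half of the slots are skipped, this sum is at least $SM/2$. For large $C_2$, Markov's inequality bounds the probability of each of the two aborts in Step 1 by $1/10$.

*Step 4.* Call an anchor *confirmed* if its short claim is empty or lies within distance $5/3$ of the center output for it in Step 2. Suppose its short run was accurate. By the argument of Lemma A.1, except with probability $O(e^{-\Omega(L)})$, each supporting region receives enough points in Step 2 and its batch mean is within $1/30$ of its true mean. The new center is then within $1/15$ of the short one. Since $8/5+1/15=5/3$, the anchor is confirmed. So the expected number of unconfirmed anchors, counted as zero if Step 1 aborts, is at most $2M/L^2$.

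The set $X$ lies in the union, over unconfirmed anchors $y$, of the part of $N(y)$ not claimed by its run in Step 3. That step uses fresh batches, so each such part has conditional expected mass at most $\theta_0/2+O(e^{-\Omega(L)})\le\theta_0$. The expected number of points of the long batch in $X$ is thus at most $4M/L$. Step 4 aborts with probability at most $4/L\le1/10$. $\square$

**Lemma A.3.** *Suppose every ball of radius $3/2$ has outlier mass at most $c_0q$. Except with negligible probability, all centers returned by Cover are sound, and each cell of mass at least $q$ lies in the territory of a single center.*

*Proof.* Trials are independent and identically distributed. By Lemma A.2, it suffices to bound the probability that one trial finishes with a wrong output.

*Soundness.* A trial outputs at most $3M$ centers. Each is the mean of an equal mixture of empirical distributions on some $N(y)$. Each of these distributions uses at least $n\theta_0/16$ points of a long batch read after $y$ was chosen. Since $c_0q\le\theta_0/2000$, such a batch has at most $n\theta_0/1000$ outliers in $N(y)$, except with probability $e^{-\Omega(L)}$. The mixture then has outlier mass at most $16/1000<1/60$, and Lemma 3.1 applies.

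*Coverage.* Fix a cell $A$ with $P(A)\ge q$. For $A'\subseteq A$ with $P(A')\ge q/2$, define
$$Z(A')=\{y\in A':P(A'\cap N(y))\ge\theta_2\}.$$
The set $A'$ lies in a unit ball, so two independent draws from $P(\cdot\mid A')$ have expected squared distance at most $2$. They are thus within distance $3/2$ with probability at least $1/9$. It follows that $P(N(y)\mid A')\ge1/18$ on at least a $1/18$ fraction of the mass of $A'$. Hence $P(Z(A'))\ge\theta_2$.

An accurate long run at a point $y$ of such a set returns a center, because $P(N(y))>\theta_0/2$. That center lies in the convex set $N(y)$, so its territory contains $A$. All long runs are accurate except with negligible probability. It remains to show that such a run takes place, or that $A$ is covered anyway.

Call round $t$ of the second sweep *active* if $P(A\cap U_t)\ge q/2$. A slot of an active round, skipped or not, *loses at age $j$* if the first point of its cohort in $Z(A\cap U_t)$ would be dropped at age $j$. If there is no such point, it loses at age $1$. This event is determined by $U_t$ and the $j$ steps that start at the slot. By (3), its conditional probability given the past is at most $e^{-48j}$.

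Suppose at least $S/2$ slots lose. Take the interval of steps belonging to the first losing slot, then that of the first losing slot after this interval, and so on. These intervals are disjoint and cover all losing slots, so their total length is at least $S/2$. The sweep has $2S$ steps, and hence at most $3^{2S}$ systems of disjoint intervals. The probability that at least $S/2$ slots lose is therefore at most $9^Se^{-24S}\le e^{-L}$.

Outside this event, a trial that finishes has a slot that is neither skipped nor losing. If all rounds are active, that slot yields an anchor in $Z(A\cap U_t)$, and Step 3 covers $A$.

Otherwise the final $U$ satisfies $P(A\setminus U)\ge q/2$. If $A$ meets $B(\mu,5/3)$ for a center $\mu$ from Step 2 or 3, it is covered. If not, then $A\setminus U\subseteq X$. The first batch of Step 4 then contains a point of $Z(A\setminus U)$ except with probability $e^{-L}$, and the run at that point covers $A$. $\square$

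Say that a core is *whole* if the centers with that home form exactly one class, and its territory contains the core.

**Lemma A.4.** *Suppose the total outlier mass is at most $c_0q$. Except with negligible probability, $Learn(q)$ returns a pure partition of sound centers in which every core whose cells all have mass at least $q$ is whole.*

*Proof.* Condition on the conclusion of Lemma A.3. A block of *Link* without outliers gives a pure $\Sigma$, and a block contains an outlier with probability at most $6c_0$. Except with probability $e^{-\Omega(L)}$, fewer than $L$ blocks contain one. Then $\Pi_L$ is pure by Lemma 3.2.

Take a core whose cells all have mass at least $q$. Call two of its centers adjacent if their territories contain, respectively, two intersecting or equal cells. The cells are finitely many closed sets with connected union, so their intersection graph is connected. Each cell lies in the territory of one of these centers, and each such territory contains a cell. So the graph on the centers is connected too.

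Points of intersecting cells are within distance $4$. A block that meets both cells therefore joins the two adjacent centers, and this has probability at least $1-2e^{-5}$. Except with negligible probability, every adjacent pair is joined in at least $L$ of the $2L$ blocks. Lemma 3.2 completes the proof. $\square$

*Proof of the theorem.* We always have $\kappa\le8K$ and $k'\le8\kappa$. So every call has $q=\Omega(\Gamma/K)$ and uses $O(K/\Gamma)$ vectors and counters, each counter being at most $O(KL/\Gamma)$. An epoch freezes $O(k'/\Gamma)$ centers, and the values $k'$ add up to at most $65K$. This proves the memory bound.

We show by induction that the frozen classes consist of sound centers and correspond one-to-one to whole cores, until every core is frozen. Suppose this holds at the start of an epoch. The live region then contains all unfrozen cores and misses the frozen ones. Let $v$ be its mass, and let $w$ be the largest mass of an unfrozen core. Then $v\le2kw$. The live points are independent draws from $P$ conditioned on this region.

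As long as $\kappa<4v/w$, the call in Step 1 has outlier mass at most
$$\eta/v\le c\Gamma w/v\le4c\Gamma/\kappa\le c_0\Gamma/(32\kappa).$$
By Lemma A.4 its output is pure, and every unfrozen core with $w_i/v\ge1/(32\kappa)$ is whole.

Let $x$ be either of the thresholds $1/\kappa$ and $1/(8\kappa)$. Except with negligible probability, a class that receives live points with probability at least $2x$ has empirical frequency at least $x$. Likewise, one that receives them with probability below $x/2$ has frequency below $x$. For a class with home $R_i$ this probability is at most $(w_i+\eta)/v\le3w_i/(2v)$. If $R_i$ is whole, it is at least $w_i/v$. Three facts follow.

1. The loop ends no later than the first $\kappa\ge2v/w$. So $\kappa<4v/w\le8K$ throughout.
2. A selected class has a home with $w_i\ge v/(32\kappa)>w/128$, and this core is whole. So $k'$ distinct cores are selected.
3. When the loop ends, $w/v\ge1/(3\kappa)$. So every unfrozen core with $w_i\ge3w/4$ is whole and selected.

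The region used in Step 3 consists of the selected cores and some outliers. Its mass $v'$ satisfies
$$k'\max\big(w/128,\ \min_iw_i\big)\le v'\le2k'w.$$
Conditioned on this region, each cell of a selected core has mass at least $\Gamma/(256k')$. The outliers have mass at most $c\Gamma/k'=c_0\Gamma/(256k')$. The home of a center contains points read by the call, so it is a selected core. By Lemma A.4, Step 3 freezes exactly one class for each selected core. This completes the induction, and shows that learning does not stop early.

All cores are frozen within $k$ epochs of $O(\log2K)$ calls each. Let $\mathcal G$ be the event that none of these calls or frequency tests fails. Its complement has probability at most $(2Ks/\Gamma)^{O(1)}e^{-\Omega(L)}\le\epsilon$. Classes frozen later cannot change the label of a core point, because earlier classes take priority. $\square$

### A.2 Proof of Theorem 3.2

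Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for $p\ge1$. The stream time needed to collect $n$ points from a region of mass $v$ is a sum of $n$ independent geometric variables. It has $p$-norm $O((n+p)/v)$ and is independent of the collected points. By Lemma A.2, the number of trials in *Cover* has $p$-norm $O(p)$. A call to $Learn(q)$ on such a region therefore has a duration of $p$-norm $O(pL/(qv))$. The frequency test obeys the same bound.

Count each duration as zero if an earlier call or test has failed, and condition on the history before an epoch. By Minkowski's inequality and the bounds on $\kappa$ and $v'$ above, the duration of the epoch has $p$-norm
$$O\Big(\sum_{\kappa<4v/w}\frac{p\kappa L}{\Gamma v}+\frac{pk'L}{\Gamma v'}\Big)=O\Big(\frac{pL}{\Gamma w}\Big),$$
where $\kappa$ runs over powers of two.

By fact 3, the next epoch's value of $w$ is below $3w/4$. While $R_i$ is unfrozen, $w\ge w_i$. So for each integer $a\ge0$, at most one epoch has $(4/3)^a\le w/w_i<(4/3)^{a+1}$. Summing over $a$ gives
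$$\|w_it_i\mathbf 1_{\mathcal G}\|_p=O(pL/\Gamma).$$
The case $p=1$ is the expectation bound. Markov's inequality with $p=j$ gives the tail bound.

For the variant, let *Cover* store one long batch and run *Center* with long batches on all its points. The batch meets $Z(A)$ for every cell $A$ of mass at least $q$, except with negligible probability. So Lemmas A.3 and A.4 still hold, now with $O(L/q)$ centers. There are no repeated trials, so a call has a duration of $L$-norm $O(L/(qv))$. The same summation gives $\|w_it_i\mathbf 1_{\mathcal G}\|_L=O(L/\Gamma)$. Markov's inequality gives the claim, since $e^{-L}\le\epsilon$. $\square$

### A.3 Proof of Theorem 3.3

Run $Cover(q)$, to which Lemmas A.2 and A.3 apply. Then read $2L$ blocks of $\lceil5/q\rceil$ points. A block *witnesses* two centers if it has a point in each of their territories, with these points equal or within distance $4$. Only centers within distance $34/3<3\Delta$ can be witnessed. Count the witnesses of each such pair, and freeze the components of the graph of pairs witnessed at least $L$ times.

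If two centers have different homes, a witnessing block has an outlier in one of their territories. This has probability at most $12c_0$. Centers that are adjacent in the sense of Lemma A.4 are witnessed with probability at least $1-2e^{-5}$. By Chernoff bounds and a union bound over pairs, the partition is pure and every core is whole, except with negligible probability. $\square$

### A.4 Proof of Theorem 3.4

**(a)** Let $d=D-2$ and $m=\lfloor1/(10\Gamma)\rfloor$. Draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Define two cores $R^+$ and $R^-$ in $\mathbb R\times\mathbb R\times\mathbb R^d$. The core $R^\pm$ is the union of:

- the segment from $(0,\pm5,0)$ to $(10m,\pm5,0)$;
- for each $j\le m$, the segment from $(10j,\pm5,0)$ to $(10j,0,\pm5u_j)$;
- for each $j\le m$, the unit ball around $(10j,0,\pm5u_j)$.

The segments of $R^+$ are at distance at least $\sqrt{50}$ from those of $R^-$. So the cores are at distance at least $\sqrt{50}-2>4$. Each core is covered by $10m$ unit balls centered on it, and we put equal masses at these centers. Take $\lfloor k/2\rfloor$ distant independent copies, and add a one-point core if $k$ is odd. With equal core masses, the instance is admissible.

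Fix a labeling that gives two different labels to $(0,5,0)$ and $(0,-5,0)$. Let $G$ be the set of values of $u_j$ for which each of the two balls at position $j$ has the label of its own core. For $u,u'\in G$, the unit balls around $(10j,0,5u)$ and $(10j,0,-5u')$ are disjoint. So $\|u+u'\|>2/5$, which means that $u$ and $-u'$ differ in more than $d/25$ coordinates.

The Hamming distance to $G$ is thus zero on $G$ and above $d/25$ on $-G$. These sets have equal probability, and on one of them the distance deviates from its mean by at least $d/50$. McDiarmid's inequality gives $\Pr(u_j\in G)\le e^{-d/1250}$.

Once its random bits are fixed, the algorithm has at most $2^B$ possible labelings at the given time. Hence $2^B\exp(-\lfloor k/2\rfloor md/1250)\ge1/2$, as required.

**(b)** Let $m=\lfloor1/(5\Gamma)\rfloor$, and let $P$ be uniform on the single core $[0,5m]$. Covering balls centered at the half-integers make it admissible. For $1\le j\le m-2$, let $I_j=(5j,5j+5)$, and let $P_j$ be $P$ conditioned on avoiding $I_j$. Each $P_j$ is admissible with two cores.

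Let $E$ be the event that $0$ and $5m$ have the same label at time $t$. Suppose $E$ has probability at least $1/2$ under $P$. By safety, it has probability at most $\epsilon\le1/4$ under each $P_j$.

Let $W$ count the intervals $I_j$ missed by the first $t$ points. The average of the measures $P_j^{\otimes t}$ has density $W/\mathbb EW$ with respect to $P^{\otimes t}$. The events of missing different intervals are negatively correlated, so $\operatorname{Var}W\le\mathbb EW$. The total variation distance between the two measures is therefore at most $1/(2\sqrt{\mathbb EW})$. The event $E$ shows that it is at least $1/4$. So $\mathbb EW=(m-2)(1-1/m)^t\le4$, and $t=\Omega(m\log m)$.

Next take $j=\lfloor m/2\rfloor$ and $\eta=c\Gamma/4$. Let $P'=(1-\eta)P_j+\eta\,\mathrm{Unif}(I_j)$. Both cores have mass at least $1/4$, so $P'$ is admissible. Also
$$\mathrm{KL}(P\|P')\le\frac1m\ln\frac1{m\eta}=O(\Gamma).$$
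Data processing for the event $E$ gives $t\,\mathrm{KL}(P\|P')\ge\frac12\ln(1/\epsilon)-\ln2$. The two bounds on $t$ together prove (b).

**(c)** Suppose cells may have radius $r>1=\Delta/4$. Put mass $1/2$ at each of $0$ and $4r$. This distribution is admissible with two one-point cores. It is also admissible with the single core $[0,4r]$ and the cells $[0,2r]$ and $[2r,4r]$.

Suppose instead that $c=40$. The one-core distribution $P$ of part (b) is then also admissible with two cores and outlier set $I_{\lfloor m/2\rfloor}$, since $1/m\le10\Gamma\le40\Gamma\min_iw_i$.

In both cases a one-core instance and a two-core instance generate the same stream. A safe algorithm therefore joins the two endpoints with probability at most $\epsilon<1/2$. $\square$
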